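# Paying for Curvature Once: Optimal Riemannian Optimization with Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a geodesically strongly convex average of $n$ smooth, possibly non-convex functions on a Riemannian manifold. Demidovich, Malinovsky and Richtárik (2024) proved that Riemannian Loopless SVRG needs $\mathcal O((n+\zeta\kappa^2)\log\frac1\varepsilon)$ component gradients, where $\kappa$ is the condition number and $\zeta$ measures curvature. We give an accelerated method, R-AVR, that needs
$$\mathcal O\Big(n\log\tfrac1\varepsilon+n^{3/4}\sqrt\kappa\,\big(\sqrt\zeta+\log\tfrac1\varepsilon\big)\Big)$$
of them in expectation. This is the accelerated Euclidean rate plus a curvature cost that does not depend on the accuracy. Under mean-square smoothness and for $\kappa\gtrsim\zeta\sqrt n$, we prove a lower bound for all randomized algorithms that matches it up to an absolute constant. To our knowledge, the lower bound is new even for $n=1$. For geodesically convex components, we replace $n^{3/4}$ by $\sqrt n$ at the price of a factor $\log(2n)$.

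## 1 Introduction

Our subject is the finite-sum problem
$$\min_{x\in\mathcal X\subset\mathcal M}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $\mathcal X$ is a geodesically convex subset of a Riemannian manifold $\mathcal M$. The components are $L$-smooth, their average is $\mu$-strongly geodesically convex, and $\kappa=L/\mu$. Finite sums on manifolds arise when computing intrinsic means and estimating covariance matrices.

In Euclidean space, variance reduction combined with acceleration solves (1) with $\mathcal O((n+n^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$ component gradients (Allen-Zhu, 2018). Under mean-square smoothness, linear-span algorithms cannot improve the term $n^{3/4}\sqrt\kappa$ (Zhou and Gu, 2019).

The Riemannian guarantees are weaker. R-SVRG (Zhang et al., 2016) has complexity $\mathcal O((n+\zeta\kappa^2)\log\frac1\varepsilon)$, and Theorem 1 of Demidovich et al. (2024) gives the same rate for the loopless R-LSVRG. Recursive estimators achieve $\mathcal O((n+\sqrt n\kappa)\log\frac1\varepsilon)$ through the Polyak–Łojasiewicz inequality (Zhang et al., 2018; Zhou et al., 2019; Demidovich et al., 2024). Accelerated Riemannian methods depend on $\sqrt\kappa$, but they use full gradients or proximal steps (Kim and Yang, 2022; Martínez-Rubio et al., 2023; Zhou, 2026).

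Some dependence on curvature is unavoidable (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022, 2023). For smooth strongly convex functions, however, the known lower bounds are at most of order $\zeta+\sqrt\kappa$ at fixed accuracy. Criscitiello (2026) and Wu et al. (2026) recently obtained tight bounds for deterministic algorithms on Lipschitz functions, and the former leaves the smooth case to future work.

## 2 Contributions

- **A faster method.** We introduce R-AVR (Riemannian Accelerated Variance Reduction) and prove the bound in the abstract, with no hidden logarithms (Theorem 1). Its steps are explicit, its output is accurate almost surely, and its queries provably stay in $\mathcal X$.
- **Convex components.** A variant attains the $\sqrt{n\kappa}$ dependence of Katyusha (Allen-Zhu, 2017) up to a factor $\log(2n)$ (Theorem 2).
- **A matching lower bound.** Under mean-square smoothness and for $\kappa\gtrsim\zeta\sqrt n$, no randomized algorithm improves on R-AVR by more than a constant factor (Theorem 3).

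| Method | Component gradients |
|---|---|
| R-SVRG, R-LSVRG | $(n+\zeta\kappa^2)\log\frac1\varepsilon$ |
| R-SPIDER, R-PAGE | $(n+\sqrt n\,\kappa)\log\frac1\varepsilon$ |
| Kim and Yang (2022) | $n\zeta\sqrt\kappa\log\frac1\varepsilon$ |
| **R-AVR** | $n\log\frac1\varepsilon+n^{3/4}\sqrt\kappa(\sqrt\zeta+\log\frac1\varepsilon)$ |
| **Lower bound**, $\kappa\gtrsim\zeta\sqrt n$ | $n^{3/4}\sqrt\kappa(\sqrt\zeta+\log\frac1\varepsilon)$ |

## 3 Preliminaries

The manifold $\mathcal M$ is complete. We write $d$ for distance, $B(x,r)$ for a closed ball, $\operatorname{Log}_x$ for the inverse of $\operatorname{Exp}_x$, and $\Gamma_x^y$ for parallel transport along the minimizing geodesic. Put $\rho_z=\frac12d^2(\cdot,z)$, so that $\nabla\rho_z(x)=-\operatorname{Log}_xz$. An *oracle call* takes $(i,x)\in[n]\times\mathcal X$ and returns $f_i(x)$ and $\nabla f_i(x)$. All constants in $\mathcal O(\cdot)$ are absolute.

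**Assumption 1 (Geometry).**

(a) $\mathcal X$ is compact with diameter $D$. Any two of its points are joined by a unique minimizing geodesic, which lies in $\mathcal X$.

(b) The sectional curvature on $\mathcal X$ lies in $[-K,1/D^2]$, where $K\ge0$.

(c) We are given $x^0$ and $R>0$ such that $B(x^0,15R)\subseteq\mathcal X$ and the minimizer $x^*$ of $f$ lies in $B(x^0,R)$.

In particular $\nabla f(x^*)=0$. The upper curvature bound is automatic on Hadamard manifolds. In positive curvature it limits the size of the domain, whereas Demidovich et al. only ask for an invertible exponential map. The margin in (c) replaces a tacit requirement of their proof, namely that all iterates remain in $\mathcal X$.

**Assumption 2 (Geodesic strong convexity).** For all $x,y\in\mathcal X$,
$$f(y)\ge f(x)+\langle\nabla f(x),\operatorname{Log}_xy\rangle+\tfrac\mu2d^2(x,y).$$

**Assumption 3 (Mean-square smoothness).** For all $x,y\in\mathcal X$,
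$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\Gamma_y^x\nabla f_i(y)\|^2\le L^2d^2(x,y).$$

This holds if every $f_i$ is $L$-smooth, as Demidovich et al. assume. By Jensen's inequality it makes $f$ itself $L$-smooth. The next assumption is used only for Theorem 2.

**Assumption 4 (Convex components).** Each $f_i$ is $C^2$, with $0\preceq\operatorname{Hess}f_i\preceq LI$ on $\mathcal X$.

**Definition 1 (Curvature term).** Let $\zeta(r)=\sqrt Kr\coth(\sqrt Kr)$, with value $1$ when $\sqrt Kr=0$, and let $\zeta=\zeta(R)$.

We have $\max\{1,\sqrt Kr\}\le\zeta(r)\le1+\sqrt Kr$. The R-LSVRG bound uses $\zeta(D)$, which is at least our $\zeta$.

**Lemma 1 (Hessian comparison; see Alimisis et al., 2020, Lemma 2).** *Under Assumption 1, for $x,z\in\mathcal X$ and $t=d(x,z)/D$,*
$$\tfrac12I\preceq(t\cot t)I\preceq\operatorname{Hess}\rho_z(x)\preceq\zeta(d(x,z))I.$$

Consequently, balls contained in $\mathcal X$ are geodesically convex. If the geodesic from $x$ to $\operatorname{Exp}_xv$ stays in $\mathcal X\cap B(z,r)$, then
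$$\tfrac14\|v\|^2\le\rho_z(\operatorname{Exp}_xv)-\rho_z(x)-\langle\nabla\rho_z(x),v\rangle\le\tfrac{\zeta(r)}2\|v\|^2.\tag{2}$$
Assumption 1 also excludes cut points within $\mathcal X$, so every geodesic contained in $\mathcal X$ is minimizing.

## 4 Riemannian AVR

### 4.1 The method

Put $\lambda_j=2^j/L$ and $\lambda=\lambda_J$. **Option I** takes $J=\lceil\log_4n\rceil$. **Option II**, intended for convex components, takes $J=\lceil\log_2n\rceil$.

Each stage of R-AVR halves a bound $r$ on the distance to $x^*$. It calls a routine $\mathrm{Prox}(y,r,\sigma)$, which returns an approximate proximal point $x$ in the sense that
$$\|\operatorname{Log}_xy-\lambda\nabla f(x)\|\le\sigma\,d(x,y).\tag{3}$$

**Algorithm 1 (R-AVR).** Set $\hat x=x^0$ and $S=\lceil\log_4\frac1\varepsilon\rceil$. For $r=R,R/2,\dots,2^{1-S}R$, run the following stage. Then return $\hat x$.

1. If $\lambda\mu\ge36$, set $\hat x\leftarrow\mathrm{Prox}(\hat x,r,1)$ and end the stage.
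2. Otherwise set $\alpha=4\zeta(15r)$, $x_0=\hat x$ and $m_0=0$. Let $T$ be the least positive integer with $T(T+\alpha)\ge8\alpha/(\lambda\mu)$.
3. For $k=0,\dots,T-1$, with $\sigma_k^2=\frac{k+2}{2(k+\alpha)}$, compute
$$y_k=\operatorname{Exp}_{x_k}\Big(\frac{m_k}{k+\alpha}\Big),\qquad x_{k+1}=\mathrm{Prox}(y_k,r,\sigma_k),$$
$$m_{k+1}=-k\operatorname{Log}_{x_{k+1}}x_k+(k+\alpha)\big(\operatorname{Log}_{x_{k+1}}y_k-\lambda\nabla f(x_{k+1})\big).$$
4. Set $\hat x\leftarrow x_T$.

For given $y$ and $r$, the routine Prox works with
$$\phi_j=f+\psi_j,\qquad\psi_j=\rho_y/\lambda_j+4L\,(d(\cdot,y)-4r)_+^2.$$
The last term is a wall that keeps the iterates near $y$. Let $\operatorname{clip}$ denote projection of a tangent vector onto the ball of radius $16Lr$ about the origin.

**Algorithm 2 ($\mathrm{Epoch}(x_0,\tilde g,j,\beta)$).**

1. Set $H=\max\{\beta,\lceil\zeta(15r)\rceil\}$, $\eta=\frac1{128LH}$, $M=2^{13+j}H$, $p=\beta/H$ and $g_0=\operatorname{clip}\tilde g$.
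2. For $t=0,\dots,M-1$, set $x_{t+1}=\operatorname{Exp}_{x_t}(-\eta(g_t+\nabla\psi_j(x_t)))$. With $\Gamma=\Gamma_{x_t}^{x_{t+1}}$ and a fresh uniform index $i$, set
$$g_{t+1}=\begin{cases}\operatorname{clip}\big(\Gamma g_t+\frac1p(\nabla f_i(x_{t+1})-\Gamma\nabla f_i(x_t))\big)&\text{with probability }p,\\ \Gamma g_t&\text{otherwise.}\end{cases}$$
3. Return a uniformly chosen point among $x_0,\dots,x_{M-1}$.

Curvature makes $\psi_j$ stiff and forces short steps. The coin flip compensates, because shorter steps consult the oracle less often. The expected number of oracle calls, $2pM=2^{14+j}\beta$, is independent of curvature.

**Algorithm 3 ($\mathrm{Prox}(y,r,\sigma)$).**

1. Set $x=y$ and compute $\nabla f(y)$.
2. (Option I only.) For $j=1,\dots,J$, draw a multiset $I$ of $20\cdot4^j$ independent uniform indices, and set
$$\tilde g=\Gamma_y^x\nabla f(y)+\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(x)-\Gamma_y^x\nabla f_i(y)\big),\qquad x\leftarrow\mathrm{Epoch}(x,\tilde g,j,2^j).$$
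3. While (3) fails, set $x\leftarrow\mathrm{Epoch}(x,\nabla f(x),J,\beta)$, where $\beta=2^J$ in Option I and $\beta=1$ in Option II.
4. Return $x$.

The costs in step 2 grow geometrically and total $\mathcal O(n)$. This warm start avoids a factor $\log n$.

### 4.2 Convergence with non-convex components

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\varepsilon\le\frac12$. R-AVR with Option I queries only points of $\mathcal X$ and almost surely returns $\hat x$ with $d^2(\hat x,x^*)\le\varepsilon R^2$. Its expected number of oracle calls is*
$$\mathcal O\Big(n\log\tfrac1\varepsilon+n^{3/4}\sqrt\kappa\,\big(\sqrt\zeta+\log\tfrac1\varepsilon\big)\Big).\tag{4}$$

**Corollary 1.** *Under the same assumptions, the expected number of calls is also $\mathcal O((n+\sqrt\zeta\,\kappa^2)\log\frac1\varepsilon)$.*

So the guarantee is never worse than that of R-LSVRG. For $\kappa\gg\sqrt n$, it also improves on R-SPIDER and R-PAGE as soon as $\kappa\gg\zeta\sqrt n$ or $\log\frac1\varepsilon\ge\sqrt\zeta$. For example, at $\kappa=n$ and bounded $\zeta$, the coefficient of $\log\frac1\varepsilon$ is $n^2$ for R-LSVRG, $n^{3/2}$ for R-PAGE and for full-gradient acceleration, and $n^{5/4}$ for R-AVR.

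The theorem counts oracle calls. The number of exponential maps and transports may be larger by a factor $\mathcal O(1+\zeta/\sqrt n)$.

### 4.3 Convergence with convex components

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold and let $0<\varepsilon\le\frac12$. R-AVR with Option II queries only points of $\mathcal X$ and almost surely returns $\hat x$ with $d^2(\hat x,x^*)\le\varepsilon R^2$. Its expected number of oracle calls is*
$$\mathcal O\Big(\log(2n)\Big[n\log\tfrac1\varepsilon+\sqrt{n\kappa}\,\big(\sqrt\zeta+\log\tfrac1\varepsilon\big)\Big]\Big).\tag{5}$$

## 5 Riemannian Lower Bound

We allow any randomized algorithm whose queries and output lie in $\mathcal X$. It *solves* a class of problems if, on every instance, $d^2(\hat x,x^*)\le\varepsilon R^2$ with probability at least $\frac12$. As usual, the dimension of the hard instances depends on the other parameters.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $K,R>0$, $0<\varepsilon\le10^{-8}$ and $\kappa\ge C\zeta\sqrt n$. There is a hyperbolic space of constant curvature in $[-K,0)$, with $\mathcal X=B(x^0,15R)$, on which every algorithm solving the class defined by Assumptions 1–3 makes at least*
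$$c\,n^{3/4}\sqrt\kappa\,\big(\sqrt\zeta+\log\tfrac1\varepsilon\big)\tag{6}$$
*expected oracle calls on some instance. If every component is required to be $L$-smooth and $\kappa\ge C\zeta n$, the same holds with $n^{1/2}$ in place of $n^{3/4}$.*

**Corollary 2.** *For $K>0$, $\varepsilon\le10^{-8}$ and $\kappa\ge C\zeta\sqrt n$, the worst-case complexity of (1) under Assumptions 1–3 is*
$$\Theta\Big(n^{3/4}\sqrt\kappa\,\big(\sqrt\zeta+\log\tfrac1\varepsilon\big)\Big).$$
*For a single function it is $\Theta(\sqrt{\zeta\kappa}+\sqrt\kappa\log\frac1\varepsilon)$.*

The proof places a hard Euclidean problem, with condition number about $\kappa/\zeta$, on the ideal boundary of hyperbolic space. Reducing the hyperbolic distance by a constant factor then requires solving that problem to accuracy $e^{-\Theta(\zeta)}$. For $n=1$ this takes about $\zeta\sqrt{\kappa/\zeta}=\sqrt{\zeta\kappa}$ calls.

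## 6 Conclusion

For ill-conditioned, mean-square smooth finite sums, curvature adds $\Theta(n^{3/4}\sqrt{\zeta\kappa})$ oracle calls to the Euclidean rate. Three questions remain open:

- For individually smooth components, our bounds agree in $\kappa$, $\zeta$ and $\varepsilon$ but differ by a factor $n^{1/4}$.
- We do not prove optimality for $\kappa\ll\zeta\sqrt n$, where the R-PAGE bound can be smaller at moderate accuracy.
- The components of our hard instances need not be convex, so Theorem 3 does not show that Theorem 2 is tight.

R-AVR is not loopless, and we have neither optimized its constants nor tested it numerically.

## Appendix A. Extended Related Work

### A.1 Riemannian acceleration

The closest algorithmic work is Martínez-Rubio et al. (2023), which builds on Martínez-Rubio and Pokutta (2023). On Hadamard manifolds it needs $\tilde{\mathcal O}(\sqrt{\zeta/(\lambda\mu)}+\zeta)$ inexact proximal steps, so a square-root dependence on $\zeta$ for proximal methods is due to them. Their step count multiplies the curvature factor by $\log\frac1\varepsilon$, and their subproblems are solved to an absolute accuracy.

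Our Lyapunov function has the form used by Alimisis et al. (2020) and Kim and Yang (2022). Zhou (2026) also uses such a function to confine the iterates. Ahn and Sra (2020) showed that a full-gradient method can eventually reach the Euclidean rate.

### A.2 Variance reduction

Running a variance-reduced solver inside an accelerated proximal loop is the Catalyst idea of Lin et al. (2015). Carmon et al. (2022) remove its extra logarithms in Euclidean space by a different mechanism. The relative criterion (3) and the gradient correction in $m_{k+1}$ follow Monteiro and Svaiter (2013).

Algorithm 2 uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), analyzed with the descent identity of Li et al. (2021). Its initialization uses the estimator of Johnson and Zhang (2013). Skipping oracle calls is related to gradient sliding (Lan, 2016), and gradually weakening a regularizer appears in Allen-Zhu and Hazan (2016).

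### A.3 Lower bounds

We use the chain of Nesterov (2004) and the random rotations of Woodworth and Srebro (2016) and Carmon et al. (2020). Hiding the next coordinate from most oracle calls follows the idea of Arjevani et al. (2023).

The main new step is the lift $h\mapsto\log(1+h/y^2)$ to hyperbolic space. When $h$ is the squared norm of an orthogonal projection, the lift equals $2\log\cosh$ of the distance to a totally geodesic subspace. Criscitiello (2026) uses that function to extend convex functions to higher dimension.

## Appendix B. R-AVR: Non-Convex Components

**Theorem 1 (restated).** *Under Assumptions 1–3, Option I stays in $\mathcal X$ and attains $d^2(\hat x,x^*)\le\varepsilon R^2$ almost surely, at expected cost (4).*

### B.1 The proximal routine

Throughout this subsection, $0<r\le R$ and $d(y,x^*)\le3r$. Hence $B(y,10r)\subseteq\mathcal X$. On $B(y,9r)$ we have
$$\|\nabla f\|\le12Lr,\qquad\|\nabla\psi_j\|\le9L\,d(\cdot,y)\le81Lr.\tag{7}$$
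In particular, clipping never increases the distance to $\nabla f$.

Write $\varrho=d(\cdot,y)$. Where $\varrho>4r$, the wall has Hessian
$$8L\Big[\tfrac{4r}\varrho\,\nabla\varrho\otimes\nabla\varrho+\big(1-\tfrac{4r}\varrho\big)\operatorname{Hess}\rho_y\Big],$$
which lies between $0$ and $8L\operatorname{Hess}\rho_y$. The wall is $C^1$. A non-constant geodesic in $\mathcal X$ meets $\{\varrho=4r\}$ at most twice, by strict convexity of $\rho_y$. Thus $\phi_j$ is $\frac1{2\lambda_j}$-strongly convex on $\mathcal X$, and $0\preceq\operatorname{Hess}\psi_j\preceq9LH\,I$ on $B(y,10r)$ away from that sphere.

Let $\bar x_j$ minimize $\phi_j$ on $\mathcal X$. Since $\phi_j(\bar x_j)\le\phi_j(x^*)$ and the wall vanishes at $x^*$, we have $d(\bar x_j,y)\le d(x^*,y)\le3r$. So $\bar x_j$ is an interior critical point, and the wall vanishes near it.

Put $\bar d=d(\bar x_J,y)$. Adding $\phi_j(\bar x_j)\le\phi_j(\bar x_J)$ and $\phi_J(\bar x_J)\le\phi_J(\bar x_j)$ gives $d(\bar x_j,y)\le\bar d$ for $j\le J$. Lemma 9 gives
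$$d(x,\bar x_j)\le2\lambda_j\|\nabla\phi_j(x)\|,\qquad\phi_j(x)-\phi_j(\bar x_j)\le\lambda_j\|\nabla\phi_j(x)\|^2.\tag{8}$$

**Lemma 2.** *If Algorithm 2 starts in $B(y,9r)$, all its iterates lie in $B(y,9r)$.*

*Proof.* Suppose $\varrho=d(x_t,y)\le9r$. By (7), the step has length at most $97\eta Lr\le r$. It therefore stays in $B(y,10r)$, and the case $\varrho\le8r$ is settled.

If $\varrho\ge8r$, then $\nabla\psi_j(x_t)$ points radially away from $y$ and has norm $G\ge32Lr\ge2\|g_t\|$. By (2),
$$\rho_y(x_{t+1})-\rho_y(x_t)\le-\tfrac12\eta G\varrho+\tfrac98H\eta^2G^2\le0,$$
because $H\eta G\le9\varrho/128$. ∎

**Lemma 3.** *For $x_0\in B(y,9r)$, the output $x^+$ of $\mathrm{Epoch}(x_0,\tilde g,j,2^j)$ satisfies*
$$\mathbb E\|\nabla\phi_j(x^+)\|^2\le\tfrac1{32}\|\nabla\phi_j(x_0)\|^2+\mathbb E\|\tilde g-\nabla f(x_0)\|^2.$$

*Proof.* Put $v_t=g_t+\nabla\psi_j(x_t)$ and $e_t=g_t-\nabla f(x_t)=v_t-\nabla\phi_j(x_t)$. The function $\phi_j$ is $10LH$-smooth along each step, and $5LH\eta\le\frac14$. Therefore
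$$\begin{aligned}\phi_j(x_{t+1})&\le\phi_j(x_t)-\eta\langle\nabla\phi_j(x_t),v_t\rangle+\tfrac\eta4\|v_t\|^2\\&=\phi_j(x_t)-\tfrac\eta2\|\nabla\phi_j(x_t)\|^2-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|e_t\|^2.\end{aligned}$$
Sum over $t$ and use (8) together with $\eta M=64\lambda_j$. For either choice of $\beta$, this yields
$$\mathbb E\|\nabla\phi_j(x^+)\|^2\le\tfrac1{32}\|\nabla\phi_j(x_0)\|^2+\frac1M\sum_{t<M}\mathbb E\Big[\|e_t\|^2-\tfrac12\|v_t\|^2\Big].\tag{9}$$

Before clipping, the new error is $\Gamma e_t$ plus a term of conditional mean zero. By Assumption 3, that term has conditional second moment at most $L^2\eta^2\|v_t\|^2/p$. For $\beta=2^j$ we have $L^2\eta^2/p=1/(2M)$, so
$$\mathbb E\|e_t\|^2\le\mathbb E\|\tilde g-\nabla f(x_0)\|^2+\frac1{2M}\sum_{l<M}\mathbb E\|v_l\|^2.$$
Substituting into (9) proves the claim. ∎

**Lemma 4.** *For $\sigma\in(0,1]$, Prox with Option I stays in $B(y,9r)$ and almost surely returns a point satisfying (3). It makes $\mathcal O(n(1+\log\frac1\sigma))$ oracle calls in expectation.*

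*Proof.* Containment follows from Lemma 2. Let $x^{(j)}$ be the point after round $j$ of step 2, with $x^{(0)}=y$. Put $a_j=\lambda_j\|\nabla\phi_j(x^{(j)})\|$. We claim that $\mathbb Ea_j^2\le4\bar d^2$.

Since $\|\nabla f(\bar x_j)\|=d(\bar x_j,y)/\lambda_j$, smoothness gives
$$\lambda_j\|\nabla f(y)\|\le(1+2^j)\bar d.\tag{10}$$
This proves the claim for $j=0$.

For $j\ge1$, use (8) and $\nabla\phi_j=\nabla\phi_{j-1}-\nabla\rho_y/\lambda_j$ to obtain
$$d(x^{(j-1)},y)\le2a_{j-1}+\bar d,\qquad\lambda_j\|\nabla\phi_j(x^{(j-1)})\|\le4a_{j-1}+\bar d.$$
The estimator $\tilde g$ is conditionally unbiased, with variance at most $d^2(x^{(j-1)},y)/(20\lambda_j^2)$. Lemma 3 and Minkowski's inequality now give
$$\mathbb Ea_j^2\le\tfrac1{32}\mathbb E(4a_{j-1}+\bar d)^2+\tfrac1{20}\mathbb E(2a_{j-1}+\bar d)^2\le\big(\tfrac{81}{32}+\tfrac{25}{20}\big)\bar d^2\le4\bar d^2.$$

Next suppose $\lambda\|\nabla\phi_J(x)\|\le\sigma\bar d/6$. By (8), $\frac23\bar d\le d(x,y)\le\frac43\bar d\le4r$. The wall then has zero gradient at $x$, so the left side of (3) equals $\lambda\|\nabla\phi_J(x)\|$, and (3) holds.

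If $\bar d=0$, this happens almost surely before step 3. Otherwise, imagine continuing the epochs of step 3 forever. By Lemma 3 and Markov's inequality, (3) fails after $l$ of them with probability at most $144\cdot32^{-l}/\sigma^2$. The expected number of epochs is therefore $\mathcal O(1+\log\frac1\sigma)$.

Each epoch and its test cost $\mathcal O(n+4^J)=\mathcal O(n)$ calls in conditional expectation. Steps 1 and 2 cost $\mathcal O(n+\sum_{j\le J}4^j)=\mathcal O(n)$. ∎

### B.2 The accelerated stage

**Lemma 5.** *Suppose a stage starts with $d(\hat x,x^*)\le r$. Every center passed to Prox lies in $B(x^*,3r)$, and the stage ends with $d(\hat x,x^*)\le r/2$. The sum of $1+\log\frac1\sigma$ over its calls to Prox is $1$ if $\lambda\mu\ge36$, and $\mathcal O(\sqrt{\zeta(15r)/(\lambda\mu)})$ otherwise.*

*Proof.* We use only that Prox returns a point of $B(y,9r)$ satisfying (3). If $\lambda\mu\ge36$, Lemma 9 shows that this point satisfies
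$$\mu\,d(x,x^*)\le\|\nabla f(x)\|\le2d(x,y)/\lambda\le18r/\lambda\le\mu r/2.$$

Now let $\lambda\mu<36$. Put $F_k=\lambda(f(x_k)-f(x^*))$, $P_k=\rho_{x^*}(x_k)$ and $w_k=\nabla\rho_{x^*}(x_k)$. Define
$$\begin{aligned}\Phi_k&=\tfrac{k(k+\alpha)}2F_k+\alpha P_k+\langle w_k,m_k\rangle+\tfrac14\|m_k\|^2\\&=\tfrac{k(k+\alpha)}2F_k+(\alpha-2)P_k+\|w_k+\tfrac12m_k\|^2.\end{aligned}$$
We prove by induction that $\Phi_k\le\alpha r^2/2$. This holds for $k=0$.

*Containment.* Since $\alpha\ge4$, the induction hypothesis gives $d(x_k,x^*)\le\sqrt2r$ and
$$\frac{\|m_k\|}{k+\alpha}\le\frac2\alpha\big(\sqrt{\alpha/2}+\sqrt2\big)r\le\sqrt2r.$$
Thus the geodesic from $x_k$ to $y_k$ lies in $B(x^*,3r)$, and $x:=x_{k+1}$ lies in $B(x^*,12r)$. On this convex ball, (2) holds for $z=x^*$ with upper bound $\frac\alpha8\|v\|^2$.

*Three inequalities.* Write
$$b=k+\alpha,\qquad s=\operatorname{Log}_xy_k,\qquad e=s-\lambda\nabla f(x),\qquad u=-\operatorname{Log}_xx_k.$$
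Then $m_{k+1}=ku+be$ and $\|e\|\le\sigma_k\|s\|$. For $z\in\mathcal X$, convexity gives $\langle\nabla f(x),\nabla\rho_z(x)\rangle\ge f(x)-f(z)$. Combining this with the lower bound in (2),
$$\lambda(f(x)-f(z))+\rho_z(x)+\langle\nabla\rho_z(x),e\rangle+\tfrac14\|s\|^2\le\rho_z(y_k).$$
Take $z=x_k$, and then $z=x^*$ with the upper bound in (2):
$$F_{k+1}-F_k+\tfrac12\|u\|^2+\langle u,e\rangle+\tfrac14\|s\|^2\le\frac{\|m_k\|^2}{2b^2},\tag{11}$$
$$F_{k+1}+P_{k+1}+\langle w_{k+1},e\rangle+\tfrac14\|s\|^2\le P_k+\frac{\langle w_k,m_k\rangle}b+\frac{\alpha\|m_k\|^2}{8b^2}.\tag{12}$$
Applying (2) from $x$ to $x_k$ also gives
$$P_k+\langle w_{k+1},u\rangle\le P_{k+1}+\tfrac\alpha8\|u\|^2.\tag{13}$$

*Decrease of $\Phi$.* Add (11), (12) and (13) with weights $kb/2$, $b$ and $k$:
$$\tfrac{b(k+2)}2F_{k+1}+\alpha P_{k+1}+\langle w_{k+1},m_{k+1}\rangle+Q\le\tfrac{kb}2F_k+\alpha P_k+\langle w_k,m_k\rangle+\tfrac{k+\alpha/2}{4b}\|m_k\|^2,$$
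where
$$Q=\tfrac{k(k+\alpha/2)}4\|u\|^2+\tfrac{kb}2\langle u,e\rangle+\tfrac{b(k+2)}8\|s\|^2.$$
By the choice of $\sigma_k$, the last term is at least $\frac{b^2}4\|e\|^2$. Hence $Q\ge\frac14\|m_{k+1}\|^2$. Also $b(k+2)\ge(k+1)(b+1)$. The left side is therefore at least $\Phi_{k+1}$, while the right side is at most $\Phi_k$. This completes the induction.

*Accuracy and cost.* At $k=T$,
$$\frac\mu2d^2(x_T,x^*)\le\frac{F_T}\lambda\le\frac{\alpha r^2}{\lambda T(T+\alpha)}\le\frac{\mu r^2}8.$$
Using $\log(1+t)\le\sqrt t$, we get $\log\sigma_k^{-2}\le1+\sqrt{\alpha/(k+1)}$. So the sum in the statement is $\mathcal O(T+\sqrt{\alpha T})$. Minimality of $T$ gives both $T\le1+\sqrt{8\alpha/(\lambda\mu)}$ and $T\le1+8/(\lambda\mu)$. Since $\lambda\mu<36$, the sum is $\mathcal O(\sqrt{\alpha/(\lambda\mu)})$. ∎

*Proof of Theorem 1.* Lemmas 4 and 5 give containment, almost sure termination, and $d^2(\hat x,x^*)\le4^{-S}R^2\le\varepsilon R^2$. Moreover,
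$$\sum_{l<S}\sqrt{\zeta(15\cdot2^{-l}R)}\le\sum_{l<S}\Big(1+\sqrt{15\cdot2^{-l}\zeta}\Big)=\mathcal O(S+\sqrt\zeta).$$
The sum of $1+\log\frac1\sigma$ over all calls to Prox is thus
$$\mathcal O\Big(S+\frac{S+\sqrt\zeta}{\sqrt{\lambda\mu}}\Big).\tag{14}$$
Multiply by $\mathcal O(n)$ and use $\lambda\mu\ge\sqrt n/\kappa$. ∎

*Proof of Corollary 1.* If $\kappa\le\sqrt n/36$, then $\lambda\mu\ge36$ and each stage costs $\mathcal O(n)$. Otherwise $n^{3/4}\sqrt\kappa\le216\kappa^2$, and we apply (4). ∎

## Appendix C. R-AVR: Convex Components

**Theorem 2 (restated).** *Under Assumptions 1, 2 and 4, Option II stays in $\mathcal X$ and attains $d^2(\hat x,x^*)\le\varepsilon R^2$ almost surely, at expected cost (5).*

*Proof.* Assumption 4 implies Assumption 3, so Lemma 2 and (7)–(10) still hold. Consider an epoch with $\beta=1$ and $\tilde g=\nabla f(x_0)$. In the notation of Lemma 3, set
$$V_t=\|v_t\|^2+32\|e_t\|^2.$$
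Adapting an argument of Nguyen et al. (2017), we show that $\mathbb EV_t$ does not increase.

As a function of $g_t$, the quantity $V_t$ is a constant plus $33\|g_t-\bar g\|^2$, where $\bar g=(32\nabla f(x_t)-\nabla\psi_J(x_t))/33$. By (7), $\|\bar g\|\le16Lr$. Clipping therefore cannot increase $V_t$.

For a function $\varphi$, write $\Delta_\varphi=\nabla\varphi(x_{t+1})-\Gamma\nabla\varphi(x_t)$ and $h_\varphi=-\eta\langle\Delta_\varphi,\Gamma v_t\rangle$. Lemma 10 gives
$$\frac1n\sum_i\|\Delta_{f_i}\|^2\le Lh_f,\qquad\|\Delta_{\psi_J}\|^2\le9LH\,h_{\psi_J}.$$
Let $\xi\in\{0,1\}$ be the coin, which has mean $1/H$. Before clipping, the new values of $v$ and $e$ are
$$\Gamma v_t+H\xi\Delta_{f_i}+\Delta_{\psi_J}\qquad\text{and}\qquad\Gamma e_t+H\xi\Delta_{f_i}-\Delta_f.$$
Taking conditional expectations,
$$\mathbb E_tV_{t+1}\le V_t-\tfrac2\eta(h_f+h_{\psi_J})+34LH\,h_f+18LH\,h_{\psi_J}\le V_t,$$
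since $2/\eta=256LH$ and $h_f,h_{\psi_J}\ge0$.

Hence $\mathbb E\|e_t\|^2\le V_0/32=\|\nabla\phi_J(x_0)\|^2/32$. By (9), each epoch reduces $\mathbb E\|\nabla\phi_J\|^2$ by a factor of at least $16$, at expected cost $\mathcal O(n+2^J)=\mathcal O(n)$.

Starting from (10), the stopping argument of Lemma 4 shows that Prox costs $\mathcal O(n\log(2n)(1+\log\frac1\sigma))$. Lemma 5 applies unchanged. Now use (14) with $\lambda\mu\ge n/\kappa$. ∎

## Appendix D. Lower Bound: Hyperbolic Space

**Theorem 3 (restated).** *For $K>0$ and $\varepsilon\le10^{-8}$, the lower bound (6) holds under mean-square smoothness when $\kappa\ge C\zeta\sqrt n$. It holds with $n^{1/2}$ under individual smoothness when $\kappa\ge C\zeta n$.*

The notation here is independent of Appendices B and C. Absolute constants $c,C$ may change from line to line. We first take curvature $-1$.

### D.1 The construction

Use the half-space $\{(y,z):y>0,\ z\in\mathbb R^m\}$ with metric $(dy^2+|dz|^2)/y^2$. Let $x^0=(1,0)$ and $t=-\log y$. On $\mathcal X=B(x^0,15R)$ we have $|t|\le15R$ and $|z|\le\sinh15R$.

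Let $\partial$ denote Euclidean differentiation, and let $e_0$ be the unit vector in the $y$ direction. In the orthonormal frame $(y\partial_y,y\partial_z)$, the conformal change formula reads
$$\operatorname{Hess}\varphi=y^2\partial^2\varphi+y\big(\partial\varphi\,e_0^\top+e_0\,\partial\varphi^\top-(\partial_y\varphi)I\big).\tag{15}$$
In particular, $\operatorname{Hess}t=I-e_0e_0^\top$.

**Parameters.** For a real number $N\ge2$, set
$$q=1-\tfrac1N,\qquad\bar R=\min\{1,R\},\qquad s=\frac{\bar R}{2\sqrt N},\qquad\Lambda=8N^2\mu(1+16R),$$
$$M=\big\lfloor\tfrac N8\big(R+\log\tfrac1\varepsilon\big)\big\rfloor\ge4,\qquad T=M+\lceil N\rceil.$$
Let $\tau=c_0/N^2$ for a sufficiently small absolute constant $c_0>0$. Put
$$\delta=\min\{sq^T,\ e^{-15R}/\sqrt T\},\qquad\delta_0=\tfrac19\delta e^{-1/\tau}.$$

**Links.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\varrho=\sqrt{a^2+b^2}$, define
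$$\chi(a,b)=\vartheta\big(1+\tau\log(\varrho/\delta)\big),\qquad\theta(a,b)=\vartheta\big(2-8|b/a|\big),$$
with $\chi(0,0)=0$ and $\theta(0,b)=0$. Then $\chi=1$ for $\varrho\ge\delta$, $\chi=0$ for $\varrho\le9\delta_0$, and $|\partial^j\chi|\le C\tau\varrho^{-j}$ for $j=1,2$.

The *link* and the *cut link* are
$$\ell(a,b)=(b-q\chi(a,b)a)^2,\qquad\bar\ell(a,b)=(1-\theta)\,\ell(a,b)+\theta\,\big(b^2+\ell(a,0)\big).$$
Both are smooth and non-negative, with derivatives of order $j\le2$ bounded by $C\varrho^{2-j}$. They agree outside the cone $|b|\le|a|/4$. Furthermore,
$$\ell=\bar\ell=b^2\ \text{ if }\varrho\le9\delta_0,\qquad\bar\ell=b^2+\ell(a,0)\ \text{ if }|b|\le\delta_0.\tag{16}$$
For the second identity, either $|a|\ge8\delta_0$ and $\theta=1$, or the first identity applies.

**The instance.** Choose a uniformly random orthonormal family $u_1,\dots,u_T$ in $\mathbb R^m$. Independently, choose independent uniform labels $i_2,\dots,i_T\in[n]$. Write $z_k=\langle z,u_k\rangle$, and let $z_\perp$ be the part of $z$ orthogonal to all the $u_k$. Define
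$$h(z)=\frac14\Big[(1-q)(z_1-s)^2+\sum_{k=2}^T\ell(z_{k-1},z_k)+|z_\perp|^2\Big].$$
Let $\gamma_k=\frac14(\ell-\bar\ell)(z_{k-1},z_k)$. The function $h_k=h-\sum_{l>k}\gamma_l$ is the chain with all links after $k$ cut. Put $\Pi_k=\log(1+h_k/y^2)$ and
$$f_i=\frac\mu2\Big(t-\frac R2\Big)^2+\Lambda\Pi_1+n\Lambda\sum_{k:\,i_k=i}(\Pi_k-\Pi_{k-1}).\tag{17}$$
The average telescopes:
$$f=\frac\mu2\Big(t-\frac R2\Big)^2+\Lambda\log\Big(1+\frac h{y^2}\Big).$$

The function $h$ vanishes at $z^*=\sum_ksq^{k-1}u_k$, where $\chi=1$ in every link. Hence $x^*=(e^{-R/2},z^*)$ minimizes $f$. We have $|z^*|\le s\sqrt N\le R/2$. Moving horizontally and then vertically from $x^0$ shows that $d(x^0,x^*)\le R$.

### D.2 Properties of the instance

**Lemma 6.** *The function $f$ is $\mu$-strongly geodesically convex on $\mathcal X$.*

*Proof.* Write $h=\frac14|\mathbf r|^2$, where $\mathbf r$ has entries $\sqrt{1-q}(z_1-s)$, $z_k-q\chi(z_{k-1},z_k)z_{k-1}$ for $2\le k\le T$, and $z_\perp$. Let $\mathbf J$ be its Jacobian. Let $\mathbf J_0$ be the Jacobian obtained by freezing the values of $\chi$. Then $\|\mathbf J-\mathbf J_0\|\le C\tau$ and $\|\mathbf J_0\|\le1+q$. So $\|\mathbf J\|\le2$ when $c_0$ is small.

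Apply the identity
$$(b-qa)^2=(1-q)b^2-q(1-q)a^2+q(b-a)^2$$
with $a=\chi v_{k-1}$ and $b=v_k$, and sum over $k$. This gives $|\mathbf J_0v|\ge(1-q)|v|=|v|/N$.

Let $h'$ and $h''$ be the directional derivatives of $h$ along $v$. The entry of $\mathbf r$ belonging to a link has size at most $2\varrho$ and Hessian at most $C\tau/\varrho$. Each coordinate occurs in at most two links. Thus
$$h''\ge\tfrac12|\mathbf Jv|^2-C\tau|v|^2,\qquad h'^2\le h\,|\mathbf Jv|^2.\tag{18}$$

Put $W=y^2+h$, $\omega=y^2/W$ and $\beta=yh'/W$. Since $\Pi_T=\log W+2t$, formula (15) gives, for $\xi=(\xi_0,v)$,
$$\operatorname{Hess}\Pi_T[\xi,\xi]=\omega h''+2(1-\omega)|v|^2+\big[4\omega(1-\omega)\xi_0^2+2(1-2\omega)\beta\xi_0-\beta^2\big].$$
The bracket vanishes if $h=0$. Otherwise its minimum over $\xi_0$ is
$$-\frac{\beta^2}{4\omega(1-\omega)}=-\frac{h'^2}{4h}\ge-\frac14|\mathbf Jv|^2.$$
Using (18) and $2|v|^2\ge\frac12|\mathbf Jv|^2$, we obtain
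$$\operatorname{Hess}\Pi_T[\xi,\xi]\ge\tfrac14|\mathbf Jv|^2-C\tau|v|^2\ge\frac{|v|^2}{8N^2}$$
for small $c_0$.

The first term of $f$ has Hessian $\mu\xi_0^2+\mu(t-R/2)|v|^2\ge\mu\xi_0^2-16\mu R|v|^2$. The choice of $\Lambda$ now gives $\operatorname{Hess}f\succeq\mu I$. ∎

**Lemma 7.** *On $\mathcal X$, Assumption 3 holds with constant $C\sqrt n\Lambda$. In particular, each $f_i$ is $Cn\Lambda$-smooth.*

*Proof.* Fix a point of $\mathcal X$. Put $\varrho_k=|(z_{k-1},z_k)|$ if $|z_k|\le|z_{k-1}|/4$, and $\varrho_k=0$ otherwise. Then
$$|\gamma_k|\le C\varrho_k^2,\qquad|\partial\gamma_k|\le C\varrho_k,\qquad\|\partial^2\gamma_k\|\le C.$$

If $\varrho_k\ge2\delta$, then $\chi=1$ at both $(z_{k-1},z_k)$ and $(z_{k-1},0)$. As $q\ge\frac12$, the link and the cut link then both lie between $c\varrho_k^2$ and $C\varrho_k^2$. The remaining values $\varrho_k^2$ sum to at most $4T\delta^2\le4y^2$.

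Consequently, for any fixed $\sigma_l\in[0,1]$, the function $\tilde W=W-\sum_l\sigma_l\gamma_l$ satisfies
$$cW\le\tilde W\le CW,\qquad\text{and moreover}\qquad\sum_k\varrho_k^2\le CW.\tag{19}$$
On all of $\mathbb R^{1+m}$, the function $\tilde W$ is non-negative and $\|\partial^2\tilde W\|\le C$. Hence $|\partial\tilde W|^2\le C\tilde W$. By (15), $\|\operatorname{Hess}\Pi_1\|\le C$.

Next, $\Pi_k-\Pi_{k-1}=\gamma_kA_k$, where
$$A_k=\int_0^1\frac{d\sigma}{y^2+h_{k-1}+\sigma\gamma_k},\qquad|\partial^jA_k|\le CW^{-1-j/2}\quad(j=0,1,2).$$
Let $G_i=\sum_{k:\,i_k=i}\gamma_kA_k$. For vectors $a_k\in\operatorname{span}(u_{k-1},u_k)$ and arbitrary vectors $b_k$,
$$\sum_i\Big|\sum_{k:\,i_k=i}(a_k+b_k)\Big|^2\le4\sum_k|a_k|^2+2\Big(\sum_k|b_k|\Big)^2.\tag{20}$$
Taking $a_k=A_k\partial\gamma_k$ and $b_k=\gamma_k\partial A_k$, and using (19), gives $\sum_i|\partial G_i|^2\le C/W$.

For a unit vector $\xi$, let $\nu_k$ be the norm of its projection onto $\operatorname{span}(u_{k-1},u_k)$. Then $\sum_k\nu_k^2\le2$. Split $\partial^2(\gamma_kA_k)\xi=a_k+b_k$, with
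$$a_k=A_k\,\partial^2\gamma_k\,\xi+\langle\partial A_k,\xi\rangle\partial\gamma_k,\qquad b_k=\langle\partial\gamma_k,\xi\rangle\partial A_k+\gamma_k\,\partial^2A_k\,\xi.$$
These vectors satisfy
$$|a_k|\le C\big(\nu_kW^{-1}+\varrho_kW^{-3/2}\big),\qquad|b_k|\le C\big(\varrho_k\nu_kW^{-3/2}+\varrho_k^2W^{-2}\big).$$
Now (19), (20) and Cauchy–Schwarz give $\sum_i|\partial^2G_i\,\xi|^2\le C/W^2$.

Since $y^2\le W$, formula (15) yields $\sum_i\|\operatorname{Hess}G_i\,\xi\|^2\le C$. The first two terms of (17) have Hessian norm at most $C\Lambda$. Therefore
$$\frac1n\sum_i\|\operatorname{Hess}f_i\,\xi\|^2\le Cn\Lambda^2.$$
Integrate along geodesics using Lemma 10. ∎

Call a point $(y,z)$ *$k$-small* if $|z_l|<\delta_0$ for all $k\le l\le T$.

**Lemma 8.** *Every $(M+1)$-small point $x$ satisfies $d^2(x,x^*)>\varepsilon R^2$.*

*Proof.* Each of the last $\lceil N\rceil$ chain coordinates differs from its optimal value by at least $\frac12sq^{T-1}$. Since $q\ge e^{-2/N}$,
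$$|z-z^*|\ge\tfrac14\bar Rq^{M+N}>\tfrac1{30}\bar Re^{-R/4}\varepsilon^{1/4}.$$
Put $y_*=e^{-R/2}$. The distance formula $\cosh d(x,x^*)=(|z-z^*|^2+y^2+y_*^2)/(2yy_*)$, minimized over $y$, gives $\sinh d(x,x^*)\ge|z-z^*|/y_*$. As $\varepsilon^{1/4}\le1/60$,
$$\sinh d(x,x^*)>2\sqrt\varepsilon\,\bar Re^{R/4}\ge4\sqrt\varepsilon\sinh(R/4)\ge\sinh(\sqrt\varepsilon R).$$
The last step uses convexity of $\sinh$ on $[0,\infty)$. ∎

### D.3 Counting oracle calls

*Proof of Theorem 3.* We first bound what one call can reveal.

*Replies.* Let $\mathcal I_k=(u_1,\dots,u_k,i_2,\dots,i_k)$, and fix $k\ge2$. On the open set of $k$-small points, (16) shows that:

- $h_1,\dots,h_{k-1}$ are fixed functions of $|z|^2,z_1,\dots,z_{k-1}$;
- $h_k=h_{k+1}=\dots=h_T$ is a fixed function of $|z|^2,z_1,\dots,z_k$.

By (17), the reply to a $k$-small query with index $i\ne i_k$ is given by a formula involving only the query and $\mathcal I_{k-1}$. If $i=i_k$, it is given by a formula involving only the query and $\mathcal I_k$.

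*A simulated run.* Keep a counter $k$, initially $2$. Answer every query by these formulas, whether or not it is $k$-small, and increase the counter after each query with $i=i_k$. Stop when the algorithm gives its output, when the counter reaches $M+2$, or when another call would exceed $Q=nM/32$ calls.

First condition on the algorithm's randomness and on the labels. The event that the counter equals $k$ at a given time is determined by $u_1,\dots,u_{k-1}$, and so is the query or output on that event. Given these vectors, each $u_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement. So $z_l^2$ has conditional mean at most $\sinh^2(15R)/(m-T)$.

Choose $m$ large. By Markov's inequality and a union bound, with probability at least $\frac78$ all simulated queries and the output are $k$-small for the current counter $k$. On this event, the real and simulated runs coincide until the simulation stops.

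Next, call link $k$ *fast* if the counter moves from $k$ to $k+1$ within $n/16$ calls. Condition on the algorithm's randomness, on all the $u_l$, and on $i_2,\dots,i_{k-1}$. Until the algorithm hits $i_k$, its replies do not depend on that label. Hence link $k$ is fast with probability at most $\frac1{16}$.

By Markov's inequality, with probability at least $\frac78$ fewer than $M/2$ of the links $2,\dots,M+1$ are fast. In that case the counter cannot reach $M+2$ within $Q$ calls.

*The bound at curvature $-1$.* Both events hold with probability at least $\frac34$. Any output produced within $Q$ calls is then $(M+1)$-small, and Lemma 8 shows that it is inaccurate. An algorithm that succeeds with probability $\frac12$ must therefore exceed $Q$ calls with probability at least $\frac14$. On some instance its expected cost is at least
$$Q/4\ge c\,nN\big(R+\log\tfrac1\varepsilon\big).$$

By Lemmas 6 and 7, Assumptions 1–3 hold if $N^2=\kappa/(C_1\sqrt n(1+R))$, where $C_1$ is a large absolute constant. Provided $N\ge2$, the bound becomes
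$$c\,n^{3/4}\sqrt\kappa\;\frac{R+\log\frac1\varepsilon}{\sqrt{1+R}}.\tag{21}$$

*Rescaling.* Scaling the metric preserves $\kappa$ and $\varepsilon$. At curvature $-K'$, it replaces $R$ in (21) by $R'=\sqrt{K'}R$. For $0<K'\le K$ we have $1+R'\le2\zeta$, so $\kappa\ge C\zeta\sqrt n$ ensures $N\ge2$.

The choice $K'=K$ gives the bound $c\,n^{3/4}\sqrt{\zeta\kappa}$. The choice $K'=\min\{K,R^{-2}\}$ gives $c\,n^{3/4}\sqrt\kappa\log\frac1\varepsilon$. The larger of the two proves (6).

For individual smoothness, take $N^2=\kappa/(C_1n(1+R'))$ instead. Lemma 7 then makes every component $L$-smooth, and $n^{1/2}$ replaces $n^{3/4}$ in (21). ∎

*Proof of Corollary 2.* In the stated range, $n=\mathcal O(n^{3/4}\sqrt\kappa)$. Hence (4) and (6) agree up to an absolute constant. ∎

## Appendix E. Auxiliary Results

**Lemma 9.** *Let $\varphi$ be differentiable and $\nu$-strongly geodesically convex on $\mathcal X$, with $\nabla\varphi(\bar x)=0$. Then*
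$$\nu\,d(x,\bar x)\le\|\nabla\varphi(x)\|,\qquad\varphi(x)-\varphi(\bar x)\le\frac{\|\nabla\varphi(x)\|^2}{2\nu}.$$

*Proof.* With $r=d(x,\bar x)$, strong convexity at the two points gives
$$\tfrac\nu2r^2\le\varphi(x)-\varphi(\bar x)\le\|\nabla\varphi(x)\|\,r-\tfrac\nu2r^2.$$
Comparing the two ends proves the first claim. Maximizing the right side over $r$ proves the second. ∎

**Lemma 10.** *Let $\gamma:[0,1]\to\mathcal X$ be a geodesic. Let $\varphi$ have a locally Lipschitz gradient and be $C^2$ near $\gamma(t)$ for all but finitely many $t$. Put $\Delta=\nabla\varphi(\gamma(1))-\Gamma_{\gamma(0)}^{\gamma(1)}\nabla\varphi(\gamma(0))$. Then*
$$\|\Delta\|^2\le\int_0^1\|\operatorname{Hess}\varphi\,\dot\gamma(t)\|^2dt.$$
*If $0\preceq\operatorname{Hess}\varphi\preceq\Lambda I$ along $\gamma$, then also $\|\Delta\|^2\le\Lambda\langle\Delta,\dot\gamma(1)\rangle$.*

*Proof.* In a parallel orthonormal frame along $\gamma$, the velocity is a constant vector $v$, and $\Delta=\int_0^1\operatorname{Hess}\varphi\,v\,dt$. Jensen's inequality gives the first claim. The second follows because $\|Av\|^2\le\Lambda\langle Av,v\rangle$ for every symmetric $A$ with $0\preceq A\preceq\Lambda I$. ∎
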